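# Eventually periodic output selection, for almost every scaling, in a hybrid projection algorithm for nondegenerate split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial multistep hybrid projection algorithm for split variational inequalities with multiple output sets examines every output at each iteration and keeps one. We ask which outputs it keeps. Suppose that at least two constraints are active at the nearest solution, and that they are smooth and nondegenerate there. Suppose also that the relaxation and inertial parameters converge, that the inertia obeys an explicit bound, and that the regularizing parameter stays away from zero. We prove that the error then has exact order $1/n$ and that, for almost every choice of units for the outputs, the selected index is eventually periodic. For two active outputs with equal residual slopes and vanishing inertia, the selection frequency is an explicit devil's staircase, so uncountably many choices of units are exceptional. Without smoothness or nondegeneracy, the best residual after $n$ steps has sharp worst-case order $n^{-3/8}$ over normalized problems with any number of outputs.

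**Keywords:** Hilbert space; split variational inequality; hybrid projection algorithm; greedy control; periodic control.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] has been extended to several output sets [2] and to variational inequalities [3]. Hoang, Nguyen and Nguyen [4] treat both extensions together, in the split variational inequality problem with multiple output sets (SVI-MOS). Its data, indexed by $i\in\{0,\dots,N\}$, are as follows.

- (C1) $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$, and $H=H_0$.
- (C2) $A_i:H_i\to H_i$ is $\alpha_i$-inverse strongly monotone.
- (C3) $T_i:H\to H_i$ is bounded and linear, and $T_0=I$.
- (C4) $\Delta:=\bigcap_iT_i^{-1}(D_i)\ne\emptyset$, where $D_i=\{y\in C_i:\langle A_iy,z-y\rangle\ge0\ \forall z\in C_i\}$.

Their algorithm, ALGO-IMHPA, belongs to the family of Haugazeau [5] and Nakajo–Takahashi [6], and converges strongly to the point of $\Delta$ nearest to the starting point. Each iteration computes $N+1$ trial steps and uses only the longest, whose index we denote by $i_n$.

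What does the sequence $\{i_n\}$ look like? A second question comes with this one. Changing the units of an output multiplies $\|T_i\|$ by a constant and leaves $\Delta$ unchanged. How does an algorithm that never evaluates $\|T_i\|$ respond?

The closest earlier work known to us is the following. Borodin and Kopecká [7, Theorem 5] found three subspaces of $\mathbb R^4$ for which the indices of remotest projections never become cyclic. Pang [8] studied Haugazeau's method with the farthest half-space and no inertia. Under linear regularity he obtained $O(1/n)$ for the objective, which he showed to be sharp, and $O(n^{-1/2})$ for the iterates. We know of no description of the long-run index sequence of a hybrid method.

Our contributions are the following.

1. For smooth nondegenerate problems, under conditions (O1)–(O4) below, the iterates converge with exact order $1/n$, and $\{i_n\}$ is eventually periodic for almost every choice of units (Theorem 3.2). The dimension and the number of outputs are arbitrary. For split feasibility problems, all limiting inertial parameters with $\sum_j|\mu_j|\le1$ are covered.
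2. For two active outputs with equal residual slopes and vanishing inertia, we compute the selection frequency for every choice of units. In particular, "almost every" cannot be replaced by "every" (Theorem 3.3).
3. On general normalized problems, with the regularizing parameter bounded away from zero, the selection rule can neglect an output for a long time. This makes the sharp worst-case residual exponent $3/8$ (Theorem 3.4).

The main step is a rescaling of the iterates by their total constraint violation, which produces a finite-dimensional switched system. Its analysis uses two ideas from the theory of piecewise contractions: an attractor that avoids the switching set is periodic [9], and a small supply of itineraries makes the exceptional parameters rare [10]–[12]. Those results do not apply directly, since our branches need be neither contractive nor injective, so we prove what we need. The two-output limit is the classical contracted rotation, whose staircase is well known [13], [14].

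## 2. Preliminaries

We write $t_+=\max\{t,0\}$. The letters $c,K$ denote positive constants that may change from line to line.

Let $J$ be a finite set and $\mathcal S$ the left shift on $J^{\mathbb Z}$. A *subshift* is a closed set $\Omega\subset J^{\mathbb Z}$ with $\mathcal S\Omega=\Omega$.

**Lemma 2.1.** (see [15], [16])

1. Let $\pi$ be a shift-invariant probability, and let $\mathsf H_k$ be the entropy of its distribution on words of length $k$. Then $\mathsf h(\pi):=\lim \mathsf H_k/k=\inf \mathsf H_k/k$. Moreover, $\mathsf h(\pi)=0$ if $\omega_0$ is almost surely a function of $(\omega_n)_{n<0}$.
2. If every invariant probability on a subshift has zero entropy, then the number of its words of length $k$ is at most $e^{o(k)}$.
3. For probability vectors $\pi,Q$ with $Q>0$ and any nonempty set $B$, we have $\sum_a\pi(a)\log\frac{\pi(a)}{Q(a)}\ge\pi(B)\log\frac1{Q(B)}-\log2$.

**Lemma 2.2.** Let $\Omega$ be a subshift and $\rho\in(0,1)$. Let $\varphi_i:\Omega\to\mathbb R$, $i\in J$, satisfy $|\varphi_i(\omega)-\varphi_i(\omega')|\le K\rho^k$ whenever $\omega,\omega'$ agree at $-k,\dots,-1$. There is a set $E\subset\mathbb R$ of Hausdorff dimension zero such that
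$$\Sigma=\{\omega\in\Omega:\ \omega_n\text{ maximizes }i\mapsto t_i+\varphi_i(\mathcal S^n\omega)\text{ for all }n\}$$
is finite whenever $t_j-t_i\notin E$ for all $i\ne j$.

*Proof.* Let $\psi$ range over the differences $\varphi_i-\varphi_j$. Let $B_k(\psi,t)$ be the set of words $\omega_{-k}\dots\omega_{-1}$ with $\omega\in\Omega$ and $\psi(\omega)=t$. For $\varepsilon>0$, let $E_\varepsilon$ consist of those $t$ for which there are $\psi,l,r_0$ and a positive rational probability vector $Q$ on $J^l$ such that
$$Q^{\otimes r}(B_{lr}(\psi,t))\ge e^{-\varepsilon lr}\qquad(r\ge r_0).\tag{1}$$

The sets $B_{lr}(\psi,t)$ and $B_{lr}(\psi,t')$ are disjoint when $|t-t'|>2K\rho^{lr}$. For fixed $\psi,l,r_0,Q$, at most $e^{\varepsilon lr}$ solutions of (1) can therefore be this far apart from one another. There are countably many such choices, so $\dim_HE_\varepsilon\le\varepsilon/\log(1/\rho)$. Put $E=\bigcap_\varepsilon E_\varepsilon$. This set has two properties.

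(a) *If $\pi(\psi=t)=c>0$ for an invariant probability $\pi$ on $\Omega$, then $t\in E$.* Given $\varepsilon$, choose $l$ and $Q$ with
$$-\sum_{a\in J^l}\pi(a)\log Q(a)<l\big(\mathsf h(\pi)+c\varepsilon/2\big).$$
By invariance and $\mathsf H_{lr}\ge lr\,\mathsf h(\pi)$, the relative entropy of $\pi$ with respect to $Q^{\otimes r}$ on $J^{lr}$ is at most $c\varepsilon lr/2$. Since $\pi(B_{lr}(\psi,t))\ge c$, Lemma 2.1(3) gives (1) for large $r$.

(b) *If a subshift $\Omega'\subset\Omega$ has at most $e^{o(k)}$ words of length $k$, then $\psi(\Omega')\subset E$.* For large $l$, some admissible $Q$ gives mass at least $e^{-\varepsilon l}$ to each word of length $l$ of $\Omega'$. This yields (1).

Now suppose that all $t_j-t_i$ with $i\ne j$ lie outside $E$. By (a), ties between the scores $t_i+\varphi_i$ have probability zero for every invariant probability on the subshift $\Sigma$. The scores depend only on the past, so all these probabilities have zero entropy. By Lemma 2.1(2) and (b), no tie occurs anywhere on $\Sigma$.

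By compactness, the largest score exceeds the others by a fixed margin on $\Sigma$. Hence, for some $k$, each symbol is determined by the preceding $k$ symbols. An element of $\Sigma$ thus corresponds to a two-sided orbit of a self-map of a finite set of words. There are only finitely many such orbits. $\square$

We next introduce the switched system. Let $m=|J|\ge2$. Let $u_i$, $i\in J$, span a Euclidean space $W$, and suppose that their only linear relation, up to a factor, is $\sum_iu_i=0$. Let $\kappa_i\in(0,1)$ and $\chi_i=2\kappa_i/(1-\kappa_i)$. Let $\mu_1,\dots,\mu_p$ be real numbers, $p\ge1$, such that
$$\Big(\sum_{j=1}^p|\mu_j|\Big)\max_i\chi_i<1+\min_i\chi_i.\tag{2}$$

For $X=(x^0,\dots,x^p)\in W^{p+1}$ and $\eta\in[0,1]$, define
$$\hat X=x^0+\sum_{j=1}^p\mu_j(x^{j-1}-x^j),\qquad z_i(x)=\frac1m+\langle u_i,x\rangle,\qquad \ell_i(X)=z_i(x^0)-\kappa_iz_i(\hat X),$$
$$F_i(X)=\Big(x^0-\ell_i(X)_+\frac{u_i}{\|u_i\|^2},\,x^0,\dots,x^{p-1}\Big),$$
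$$M_{i,\eta}X=\Big(x^0-\eta\langle u_i,x^0-\kappa_i\hat X\rangle\frac{u_i}{\|u_i\|^2},\,x^0,\dots,x^{p-1}\Big).$$

**Lemma 2.3.** There are a norm $|\cdot|$ on $W^{p+1}$ and $\varepsilon>0$ such that, for all $i,\eta,X$,
$$|M_{i,\eta}X|^2\le|X|^2-\varepsilon\sum_{j=0}^p\|s_j\|^2 .$$
Here $x^0+s_0$ is the first entry of $M_{i,\eta}X$, and $s_j=x^{j-1}-x^j$ for $j\ge1$.

*Proof.* Let $\chi^*$ and $\chi_*$ be the largest and smallest $\chi_i$. Since $\eta\ge\eta^2$, we have $\langle s_0,\kappa_i\hat X-x^0\rangle\ge\|s_0\|^2$. Rearranging gives
$$\begin{aligned}\|x^0+s_0\|^2-\|x^0\|^2&\le\chi_i\Big\langle s_0,\sum_{j\ge1}\mu_js_j\Big\rangle-(1+\chi_i)\|s_0\|^2\\&\le\frac{\chi^*}2\sum_{j\ge1}|\mu_j|\big(\|s_0\|^2+\|s_j\|^2\big)-(1+\chi_*)\|s_0\|^2 .\end{aligned}$$
Put $\varepsilon=(1+\chi_*-\chi^*\sum_j|\mu_j|)/(p+1)$, which is positive by (2). The assertion follows by telescoping, with
$$|X|^2=\|x^0\|^2+\sum_{j=1}^p\Big(\sum_{k=j}^p\big(\tfrac12\chi^*|\mu_k|+\varepsilon\big)\Big)\|s_j\|^2.\qquad\square$$

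An *$R$-orbit* is a sequence $(X_n,\omega_n)_{n\in\mathbb Z}$ with
$$X_{n+1}=F_{\omega_n}(X_n),\qquad|X_n|\le R,\qquad z_{\omega_n}(\hat X_n)\ge1/R.$$
Given $w\in(0,\infty)^J$, it is *$w$-greedy* if each $\omega_n$ maximizes $i\mapsto w_iz_i(\hat X_n)$.

**Lemma 2.4.**

1. Every symbol occurs in every $R$-orbit. There are $K$ and $\rho\in(0,1)$, depending on $R$, such that $|X_0-X_0'|\le K\rho^k$ for any two $R$-orbits whose symbols agree at $-k,\dots,-1$.
2. There is a set $E\subset\mathbb R$ of Hausdorff dimension zero, depending only on the $u_i,\kappa_i,\mu_j$, with the following property. If $\log(w_i/w_j)\notin E$ for all $i\ne j$, then for each $R$ there are only finitely many $w$-greedy $R$-orbits.

*Proof.* (1) Write $X_n=(x_n,\dots,x_{n-p})$ and $x_{n+1}=x_n-\tau_nu_{\omega_n}$, where $\tau_n\ge0$. Taking $i=\omega_n$ in the identity
$$(1-\kappa_i)z_i(\hat X_n)=\ell_i(X_n)+\langle u_i,\hat X_n-x_n\rangle$$
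gives $\tau_n+\dots+\tau_{n-p}\ge c$.

In a window of $K_0$ consecutive times, let $t_i$ be the sum of the $\tau_n$ with $\omega_n=i$. The vector $\sum_it_iu_i$ is bounded independently of $K_0$, hence so are the differences $t_i-t_j$. On the other hand, $\sum_it_i\ge c\lfloor K_0/(p+1)\rfloor$. Fix $K_0$ so large that every $t_i\ge1$. Then each window contains, for each $i$, a time with $\omega_n=i$ and $\ell_i(X_n)\ge\|u_i\|^2/K_0$.

If $\omega_n=\omega'_n=i$, then $X_{n+1}-X'_{n+1}=M_{i,\eta}(X_n-X_n')$. Here $\eta=(\ell_+-\ell'_+)/(\ell-\ell')$ with $\ell=\ell_i(X_n)$ and $\ell'=\ell_i(X'_n)$, and $\eta=1$ if $\ell=\ell'$. At the times just found, $\eta\ge\eta_0>0$, because $\ell'$ is bounded.

Consider a product of $K_0$ maps $M_{i,\eta}$ in which every $i$ occurs with some $\eta\ge\eta_0$. If it preserves the norm of $X$, Lemma 2.3 forces $X=(x,\dots,x)$ and $\langle u_i,x\rangle=0$ for all $i$. Thus $X=0$. These products form a compact set, so their operator norms have a common bound less than one. This proves (1).

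(2) For an integer $R$, the symbol sequences of $R$-orbits form a subshift $\Omega_R$. By (1), the functions
$$\varphi_i(\omega)=\log\max\{z_i(\hat X_0),1/(2mR)\}$$
are well defined on $\Omega_R$ and satisfy the hypothesis of Lemma 2.2. Let $E$ be the union over $R$ of the resulting exceptional sets.

Given $w$, we may enlarge $R$ to an integer with $R\ge\max_{i,j}w_i/w_j$. Since $\sum_iz_i=1$, a maximizer of $w_iz_i$ also maximizes $\log w_i+\varphi_i$. Lemma 2.2 leaves finitely many symbol sequences, and each determines its orbit by (1). $\square$

## 3. Main results

Assume (C1)–(C4), fix $\varrho\in(0,2\min_i\alpha_i)$, and put $S_i=P_{C_i}(I-\varrho A_i)$. This map is nonexpansive, with fixed point set $D_i$. We restate the algorithm of [4].

---

**ALGO-IMHPA.** Start from $a_{-p},\dots,a_0\in H$, and repeat for $n\ge0$:

**Step 1.** $b_n=a_n+\sum_{j=1}^p\mu_{j,n}(a_{n-j+1}-a_{n-j})$.

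**Step 2.** For each $i$, let $r_{i,n}=(I-S_i)T_ib_n$, $g_{i,n}=T_i^*r_{i,n}$, and
$$d_{i,n}=b_n-\beta_{i,n}g_{i,n},\qquad\beta_{i,n}=\zeta_n\frac{\|r_{i,n}\|^2}{\|g_{i,n}\|^2+\gamma_n}.$$

**Step 3.** Let $i_n$ maximize $\|d_{i,n}-b_n\|$, with ties broken arbitrarily.

**Step 4.** With $\Phi_n=(1-\zeta_n)\beta_{i_n,n}\|r_{i_n,n}\|^2$, let
$$\mathbf U_n=\{z:\|d_{i_n,n}-z\|^2\le\|b_n-z\|^2-\Phi_n\},\qquad\mathbf V_n=\{z:\langle z-a_n,a_0-a_n\rangle\le0\}.$$

**Step 5.** $a_{n+1}=P_{\mathbf U_n\cap\mathbf V_n}(a_0)$.

---

Throughout, as in [4], the $\mu_{j,n}$ are bounded, $\zeta_n\in[\zeta_*,\zeta^*]\subset(0,1)$, and the $\gamma_n$ are positive and bounded. By [4, Theorem 3.1 and its proof], $a_n\to a_*:=P_\Delta(a_0)$, $\Delta\subset\mathbf U_n\cap\mathbf V_n$, and
$$\langle g_{i,n},b_n-a_*\rangle\ge\tfrac12\|r_{i,n}\|^2,\qquad\sum_{n\ge0}\|a_{n+1}-a_n\|^2\le\|a_0-a_*\|^2.\tag{3}$$

**Lemma 3.1.** If $b_n\in\Delta$, then $a_{n+1}=a_n$. Otherwise $r=r_{i_n,n}$ and $g=g_{i_n,n}$ are nonzero, and
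$$\mathbf U_n=\{z:\langle g,b_n-z\rangle\ge\tfrac12\theta_n\|r\|^2\},\qquad\theta_n=1-\frac{\zeta_n\gamma_n}{\|g\|^2+\gamma_n}\in(1-\zeta_n,1).$$

*Proof.* In the first case $\mathbf U_n=H$. In the second, (3) shows that some trial step is nonzero, hence so is the longest. Expand the inequality defining $\mathbf U_n$ and divide by $2\beta_{i_n,n}$. $\square$

Let $J=\{i:T_ia_*\notin\operatorname{int}D_i\}$ be the set of active indices, and let $m=|J|$. For $i\in J$, let $\delta_i$ be the signed distance to $D_i$, positive outside $D_i$. It is a convex function. We call the problem *smooth and nondegenerate* if the following conditions hold.

- (R1) For $i\in J$, the function $\delta_i$ has a Lipschitz gradient near $T_ia_*$. Moreover, as $y\to T_ia_*$ with $y\notin D_i$,
$$y-S_iy=\nu_i(y)\delta_i(y)\nabla\delta_i(y)+O(\delta_i(y)^2),\qquad\nu_i(y)\to\nu_i>0.$$
- (R2) We have $m\ge2$, the vectors $\mathbf n_i=T_i^*\nabla\delta_i(T_ia_*)$, $i\in J$, are linearly independent, and $a_0-a_*=\sum_{i\in J}\lambda_i\mathbf n_i$ with all $\lambda_i>0$.

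Apart from $m\ge2$, condition (R2) is the usual linear independence and strict complementarity assumption. We call $\nu_i$ the *residual slope*. Nonexpansiveness gives $\nu_i\le2$. Put
$$w_i=\nu_i\|\mathbf n_i\|^{1/3}/\lambda_i.$$

A *change of units* $\sigma\in(0,\infty)^N$ replaces $T_i$, $C_i$, $A_i$ by $\sigma_iT_i$, $\sigma_iC_i$, $\sigma_iA_i(\cdot/\sigma_i)$, with $\sigma_0=1$. It preserves $\Delta$, the $\alpha_i$, the $\nu_i$, (R1) and (R2).

**Theorem 3.2.** Suppose that (R1), (R2) and the following conditions hold:

- (O1) $\mu_{j,n}\to\mu_j$ for each $j$;
- (O2) $\zeta_n\to\zeta$;
- (O3) $\gamma_n\ge\gamma_*>0$;
- (O4) inequality (2) holds with $\kappa_i=1-\nu_i(1-\zeta)/2$, $i\in J$.

Then:

1. For every change of units, $c/n\le\|a_n-a_*\|\le K/n$ for all large $n$.
2. For Lebesgue almost every change of units, there is $Q\ge1$ such that $i_{n+Q}=i_n$ for all large $n$. The indices in the cycle are exactly those in $J$. Furthermore,
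$$n\big(\|a_0-a_*\|^2-\|a_0-a_n\|^2\big)$$
has a finite positive limit, and each sequence $n\operatorname{dist}(T_ia_n,D_i)$ converges along every residue class modulo $Q$.

The exceptional set in (2) does not depend on $a_{-p},\dots,a_{-1}$ or on how ties are broken.

*Proof.* For $i\in J$, let
$$f_i=\lambda_i\,\delta_i\circ T_i,\qquad v_i=\nabla f_i(a_*),\qquad v=a_0-a_*=\sum_iv_i.$$
Let $u_i$ be the orthogonal projection of $v_i$ onto $v^\perp$, and let $W=\operatorname{span}\{u_i\}$. By (R2), the only relation among the $u_i$ is $\sum_iu_i=0$, so Section 2 applies.

A change of units leaves $f_i$, $u_i$ and $\kappa_i$ unchanged, and multiplies $w_i$ by $\sigma_i^{4/3}$. Hence almost every change of units satisfies
$$\log(w_i/w_j)\notin E\qquad(i\ne j),\tag{4}$$
with $E$ from Lemma 2.4. We now fix the units. Condition (4) is used only in Claim 5.

Define $h_n,q_n\in\mathbb R$, $y_n\in W$ and $Y_n\in W^{p+1}$ by
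$$h_n=\sum_if_i(a_n),\qquad f_i(a_n)=\frac{h_n}m+\langle u_i,y_n\rangle,$$
$$Y_n=(y_n,\dots,y_{n-p}),\qquad q_n=\langle a_0-a_n,a_n-a_*\rangle.$$
Since $a_*\in\mathbf V_n$, we have $q_n\ge0$. Convexity gives
$$h_n\ge\langle v,a_n-a_*\rangle=q_n+\|a_n-a_*\|^2.\tag{5}$$

**Claim 1.** *For large $n$, we have $q_n>0$ and $a_{n+1}-a_n\perp a_0-a_n$.*

Since $b_n\to a_*$, the residuals with indices outside $J$ eventually vanish. By (R1) and (O3),
$$\|d_{j,n}-b_n\|=\frac{\zeta_n}{\gamma_n}\big((w_j+o(1))f_j(b_n)_+\big)^3\qquad(j\in J).\tag{6}$$
For large $n$ with $b_n\notin\Delta$, we thus have $i=i_n\in J$ and $\theta_n=1-\zeta+o(1)$. Lemma 3.1 and (R1) give
$$\mathbf U_n=\{z:\langle G_n,b_n-z\rangle\ge\vartheta_nf_i(b_n)\},\tag{7}$$
where $\vartheta_n=1-\kappa_i+o(1)$ and $G_n=\nabla f_i(b_n)+O(f_i(b_n))$ is a positive multiple of $g_{i,n}$. For all other $n$, set $G_n=g_{i_n,n}$.

The optimality conditions for Step 5 read
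$$a_0-a_{n+1}=(1-\varepsilon_n)(a_0-a_n)+\tau_nG_n,\qquad\varepsilon_n\le1,\quad\tau_n\ge0.\tag{8}$$
We take $\varepsilon_n=\tau_n=0$ if $a_{n+1}=a_n$. Otherwise $\tau_n>0$. Complementary slackness gives
$$q_{n+1}=(1-\varepsilon_n)q_n+\tau_n\langle G_n,a_{n+1}-a_*\rangle.\tag{9}$$
If $\tau_n>0$, then $a_{n+1}\in\partial\mathbf U_n$, so (3) and Lemma 3.1 yield
$$\langle G_n,a_{n+1}-a_*\rangle\ge(\theta_n^{-1}-1)\langle G_n,b_n-a_{n+1}\rangle>0.\tag{10}$$
Hence $q_n>0$ once the sequence has moved, as it must because $a_*\ne a_0$.

For large $n$, the value $\varepsilon_n=1$ is impossible in (8), because $v$ is not a multiple of any $v_i$. Thus $a_{n+1}\in\partial\mathbf V_n$, which proves the claim.

Taking components of (8) along and orthogonal to $a_0-a_n$, and using (7), we obtain for large $n$ with $b_n\notin\Delta$
$$\varepsilon_n=O(\tau_n),\qquad a_{n+1}-a_n=-\tau_n(u_{i_n}+o(1)),\tag{11}$$
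$$\tau_n\big(\|u_{i_n}\|^2+o(1)\big)=\big(\langle G_n,a_n-b_n\rangle+\vartheta_nf_{i_n}(b_n)\big)_+.\tag{12}$$
If $b_n\in\Delta$, then $\tau_n=0$ and the step is zero.

**Claim 2.** *We have $|Y_n|=O(h_n)$.*

By (11) and the continuity of the gradients,
$$h_{n+1}-h_n=o(\tau_n),\qquad y_{n+1}-y_n=-\tau_nu_{i_n}+o(\tau_n).\tag{13}$$
Consequently $\tau_{n-1}+\dots+\tau_{n-p}=O(|Y_n|)$, and (O1) gives
$$b_n-a_n=\hat Y_n-y_n+o(|Y_n|),\qquad f_j(b_n)=\frac{h_n}m+\langle u_j,\hat Y_n\rangle+o(|Y_n|).\tag{14}$$
For $b_n\notin\Delta$ and $i=i_n$, equation (12) becomes
$$\tau_n\|u_i\|^2=\Big((1-\kappa_i)\frac{h_n}m+\langle u_i,y_n-\kappa_i\hat Y_n\rangle\Big)_++o(h_n+|Y_n|).\tag{15}$$
Let $M_n=M_{i_n,1}$ if $\tau_n>0$. Otherwise let $M_n=M_{i,0}$, which does not depend on $i$. In all cases,
$$Y_{n+1}=M_nY_n+O(h_n)+o(|Y_n|).\tag{16}$$

By (6) and (12), $\max_jf_j(b_n)_+=O(\tau_n+\dots+\tau_{n-p})$. This is trivially true also when $b_n\in\Delta$. The same bound follows for $\max_jf_j(a_n)$, which is at least $h_n/m+c\|y_n\|$. Hence
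$$h_n+\|y_n\|=O(\tau_n+\dots+\tau_{n-p}).\tag{17}$$

Apply Lemma 2.3 to $M_nY_n$. By (13), (16) and (17), the vectors $s_j$ of that lemma satisfy $|Y_n|^2\le K(\sum_j\|s_j\|^2+h_n^2)$ for large $n$. Together with (16), this gives $\rho<1$ and $K_1$ such that
$$|Y_{n+1}|\le\rho|Y_n|+K_1h_n\qquad\text{for large }n.$$

Choose $R_0$ with $\rho+K_1/R_0<1$. If $|Y_n|\le R_0h_n$, then $h_{n+1}=(1+o(1))h_n$ by (13) and (15). So once this inequality holds at a sufficiently large index, it holds at all later ones.

Suppose instead that it fails at all large indices. Then $|Y_n|$ decays geometrically, so $\sum\tau_n<\infty$ and $\sum|\varepsilon_n|<\infty$. By (9) and (10), $q_n$ stays bounded away from zero. This contradicts $a_n\to a_*$.

**Claim 3.** *Let $X_n=Y_n/h_n$. For some $R$, every pointwise limit of shifted sequences $(X_{n_k+n},i_{n_k+n})_{n\in\mathbb Z}$ with $n_k\to\infty$ is a $w$-greedy $R$-orbit.*

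By Claim 2 and (13)–(15), the sequence $X_n$ is bounded, $\tau_n=O(h_n)$, and $h_{n+1}/h_n\to1$. Also
$$f_j(b_n)/h_n=z_j(\hat X_n)+o(1).$$
Since $\sum_jz_j=1$, we have $b_n\notin\Delta$ for large $n$. Now (6), (13) and (15) give
$$X_{n+1}=F_{i_n}(X_n)+o(1),$$
$$w_{i_n}z_{i_n}(\hat X_n)\ge\max_jw_jz_j(\hat X_n)-o(1)\ge\frac{\min_jw_j}m-o(1).\tag{18}$$
The claim follows by continuity. Note also that $f_{i_n}(b_n)$ lies between two positive multiples of $h_n$.

**Claim 4.** *Assertion (1) holds.*

Let $\Pi$ be the orthogonal projection onto $\{v_i:i\in J\}^\perp$, and let $t_n=\Pi(a_n-a_*)$. By (5) and Claim 2,
$$\langle v_i,a_n-a_*\rangle=f_i(a_n)+O(\|a_n-a_*\|^2)=O(h_n).$$
Hence both $a_n$ and $b_n$ equal $a_*+t_n+O(h_n)$. It follows that $\Pi G_n=\xi_n+O(h_n)$, where
$$\xi_n=\Pi\big(\nabla f_{i_n}(a_*+t_n)-\nabla f_{i_n}(a_*)\big),\qquad\langle\xi_n,t_n\rangle\ge0,\qquad\|\xi_n\|=O(\|t_n\|).$$

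Equation (8) gives $t_{n+1}=(1-\varepsilon_n)t_n-\tau_n\Pi G_n$. This yields the first inequality below, and the second comes from (7), (9) and (10):
$$\|t_{n+1}\|\le(1-\varepsilon_n)\|t_n\|+K\tau_nh_n,\qquad q_{n+1}\ge(1-\varepsilon_n)q_n+c\tau_nh_n.$$
By induction, $\|t_n\|=O(q_n)=O(h_n)$. Thus $\|a_n-a_*\|=O(h_n)$. Conversely, $h_n=O(\|a_n-a_*\|)$ because the $f_i$ are Lipschitz.

Put $e_n=\|v\|^2-\|a_0-a_n\|^2$. Then
$$e_n=2\langle v,a_n-a_*\rangle-\|a_n-a_*\|^2=2h_n+O(h_n^2).$$
By Claim 1, $e_n-e_{n+1}=\|a_{n+1}-a_n\|^2$. Therefore
$$\frac1{e_{n+1}}-\frac1{e_n}=\Big(\frac14+o(1)\Big)\frac{\tau_n^2\|u_{i_n}\|^2}{h_n^2}.\tag{19}$$
These increments are bounded. By (17), the sum of any $p+1$ consecutive ones is eventually bounded away from zero. Hence $e_n$, $h_n$ and $\|a_n-a_*\|$ all have exact order $1/n$.

**Claim 5.** *Under (4), the conclusions of assertion (2) hold.*

By Lemma 2.4(2), the $w$-greedy $R$-orbits form a finite shift-invariant set, so they have a common period $Q$. If $i_{n+Q}\ne i_n$ for infinitely many $n$, a diagonal argument and Claim 3 produce such an orbit with $\omega_Q\ne\omega_0$, which is impossible. So $\{i_n\}$ is eventually $Q$-periodic.

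By Lemma 2.4(1), every index of $J$ occurs in the cycle, and a limit orbit is determined by its symbols. Thus $X_n$ converges along each residue class. By (15), so do the increments (19). Averaging them shows that $ne_n$ converges, and the limit is finite and positive by Claim 4. Then $nh_n$ converges as well.

Finally, for $i\in J$,
$$\operatorname{dist}(T_ia_n,D_i)=h_n\,z_i(y_n/h_n)_+/\lambda_i,$$
and for $i\notin J$ this distance is eventually zero. $\square$

For two active outputs we can describe the selection for every choice of units. Given $\kappa\in(0,1)$, put
$$\Theta(\xi)=(1-\kappa)^2\sum_{k\ge1}\kappa^{k-1}\lfloor(k+1)\xi\rfloor,\qquad0\le\xi<1.$$

**Theorem 3.3.** In the setting of Theorem 3.2, suppose that $J=\{i,j\}$, $\nu_i=\nu_j$, and $\mu_1=\dots=\mu_p=0$. Let $\kappa=\kappa_i=\kappa_j$ and $t=w_j/(w_i+w_j)$. Then
$$\lim_{n\to\infty}\frac{\#\{k<n:i_k=j\}}n=\xi(t):=\sup\{\xi\in[0,1):\Theta(\xi)\le t\}.$$
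The function $\xi(t)$ is continuous and nondecreasing, and it maps $(0,1)$ onto $(0,1)$. It is constant on each of a family of intervals of total length one. If $t=\Theta(\xi)$ with $\xi$ irrational, then $\{i_n\}$ is not eventually periodic.

*Proof.* Let $s_n=1$ if $i_n=j$, and $s_n=0$ otherwise. Put $N_n=\sum_{k<n}s_k$ and $Z_n=f_i(a_n)/h_n$. Since $u_j=-u_i$, the proof of Claim 3 gives
$$Z_{n+1}=\kappa Z_n+(1-\kappa)s_n+o(1).$$
By (18), $s_n=1$ forces $Z_n\le t+o(1)$, and $s_n=0$ forces $Z_n\ge t-o(1)$. Solving the recursion and summing by parts,
$$Z_n=(1-\kappa)^2\sum_{k=1}^n\kappa^{k-1}(N_n-N_{n-k})+o(1).$$

Fix $\xi\in(0,1)$. If $N_n-n\xi$ is unbounded above, it attains a strict record at infinitely many times $n+1$. At these times $s_n=1$ and $N_n-N_{n-k}\ge\lfloor(k+1)\xi\rfloor$ for all $k\le n$. Hence $t\ge\Theta(\xi)$.

If $N_n-n\xi$ is unbounded below, then at its record minima $s_n=0$ and $N_n-N_{n-k}\le\lfloor(k+1)\xi\rfloor$. Hence $t\le\Theta(\xi)$.

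So $t<\Theta(\xi)$ implies $\limsup N_n/n\le\xi$, and $t>\Theta(\xi)$ implies $\liminf N_n/n\ge\xi$. The function $\Theta$ is strictly increasing, with $\Theta(0+)=0$ and $\Theta(1-)=1$. This gives the limit, the continuity of $\xi(\cdot)$, and the identity $\xi(\Theta(\xi))=\xi$.

Since $\Theta$ is a pure jump function, its jumps provide intervals of constancy of total length one. Finally, an eventually periodic sequence has rational frequencies. $\square$

For example, take $H=C_0=\mathbb R^2$, all $A_i=0$, $T_1x=x_1$, $T_2x=\sigma x_2$, $C_1=C_2=(-\infty,0]$ and $a_0=(1,1)$. The task is to project a point onto a quadrant. Here $t=\sigma^{4/3}/(1+\sigma^{4/3})$ for $j=2$, so the selection is aperiodic for uncountably many $\sigma$.

The next theorem needs neither (R1) nor (R2). Write $\mathcal R_n=\max_i\|r_{i,n}\|$.

**Theorem 3.4.** Suppose that $\gamma_n\ge\gamma_*>0$ and $\sum_j\sup_n|\mu_{j,n}|\le M$. Consider problems with all $\|T_i\|\le1$, started from $a_{-p}=\dots=a_0$ with $\|a_0-a_*\|\le1$. Then
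$$\min_{n<k}\mathcal R_n\le Kk^{-3/8}\qquad(k\ge1),$$
where $K$ depends only on $M,\zeta^*,\gamma_*$. Conversely, for each $k$ there is such a problem, with $N=k+1$, on which every admissible parameter choice gives $\min_{n<k}\mathcal R_n\ge ck^{-3/8}$. Here $c>0$ depends only on $\gamma_*$.

*Proof.* Let $B=1+M$. Since $a_*\in\mathbf V_n$, we have $\|a_n-a_*\|\le1$. By (3) and Minkowski's inequality,
$$\|b_n-a_*\|\le B,\qquad\sum_n\|a_{n+1}-b_n\|^2\le B^2,\qquad\frac{\|r_{j,n}\|^2}{2B}\le\|g_{j,n}\|\le\|r_{j,n}\|\le2B.$$
Compare $i_n$ in Step 3 with an index of largest residual. This gives
$$\|r_{i_n,n}\|^3\ge\|r_{i_n,n}\|^2\|g_{i_n,n}\|\ge\frac{\gamma_*}{4B^2+\gamma_*}\cdot\frac{\mathcal R_n^4}{2B}.$$
By Lemma 3.1, $\|a_{n+1}-b_n\|\ge\frac12(1-\zeta^*)\|r_{i_n,n}\|$. Hence $\sum_n\mathcal R_n^{8/3}\le K$, which proves the upper bound.

For the lower bound, let $\delta=1/(2\sqrt k)$, and define $\varepsilon\in(0,\frac12)$ by $2\varepsilon^4=\delta^3\gamma_*/(1+\gamma_*)$. Take $H=C_0=\mathbb R^{k+1}$, all $A_i=0$, and $C_i=(-\infty,0]\subset\mathbb R$ for $i\ge1$. Let
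$$T_ix=x_i\quad(1\le i\le k),\qquad T_{k+1}x=2\varepsilon x_{k+1},\qquad a_0=(\delta,\dots,\delta,\tfrac12).$$

By Lemma 3.1 and Step 5, $a_{n+1}-a_0$ is a linear combination of $a_n-a_0$ and $g_{i_n,n}$. So each coordinate of $a_n$ and $b_n$ keeps its initial value until its index has been selected.

For $n<k$, some index in $\{1,\dots,k\}$ is still unselected, and its trial step has length $\zeta_n\delta^3/(\delta^2+\gamma_n)\ge2\zeta_n\varepsilon^4/\gamma_n$. While $k+1$ is unselected, its trial step has the smaller length $2\zeta_n\varepsilon^4/(4\varepsilon^4+\gamma_n)$. By induction, $k+1$ is not selected at any time $n<k$. Its residual therefore remains $\varepsilon=ck^{-3/8}$. $\square$

If Step 3 selected the largest residual instead, the same argument would give $O(k^{-1/2})$. The loss is thus caused by ranking the outputs through their regularized step lengths.

**Remark 3.5.** For split feasibility problems, $A_i=0$ and $y-S_iy=\delta_i(y)\nabla\delta_i(y)$ outside $C_i$. Condition (R1) then asks only for smoothness of the active boundaries, as for half-spaces and balls, and $\nu_i=1$. Condition (O4) becomes
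$$\sum_j|\mu_j|<\frac{3+\zeta}{2+2\zeta},$$
and the right-hand side exceeds one.

**Remark 3.6.** Periodicity is also typical when no rescaling is available. Let $H=\mathbb R^d$, and let all $T_i=I$ and all $A_i=0$, so that Step 3 selects a most remote set. Fix $\zeta$, the $\mu_j$ and $m$. Under the hypotheses of Theorem 3.2, the conclusions of its assertion (2) hold whenever $(v_i)_{i\in J}$ avoids a fixed Lebesgue null subset of $(\mathbb R^d)^m$.

Indeed, here $w_i=1/\|v_i\|$. Consider the linearly independent tuples for which, for some integer $R$, there are infinitely many $w$-greedy $R$-orbits. They form a Borel set, because the number of words of a given length occurring in such orbits is upper semicontinuous in the tuple. Use $v/\|v\|$, the $u_i$, and the heights $t_i=\langle v_i,v\rangle/\|v\|$ as smooth coordinates. With the first two fixed, the set $E$ is fixed, and $\|v_i\|^2=\|u_i\|^2+t_i^2$. So (4) holds for almost all heights, and Fubini's theorem shows that the Borel set is null. Claim 5 uses (4) only through the finiteness of the set of orbits.

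## 4. Conclusion

On smooth nondegenerate problems satisfying (O1)–(O4), and for almost every choice of units, the greedy control of ALGO-IMHPA eventually coincides with a fixed periodic control. Although the norms of the transfer operators are never evaluated, they affect this control through the weights $w_i$, and the two-output case shows that the dependence can be a devil's staircase. Our proof gives no bound on the period or on the time at which it sets in. Nonsmooth or linearly dependent active constraints, and the regime $\gamma_n\to0$, are not covered.
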